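# Counting more active variables than observations in Gaussian regression with known design covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many variables can be shown, with a given confidence, to be active in a linear model with \(n\) observations and \(p\) variables. The design is Gaussian with a known, well-conditioned covariance, and confidence is computed over both design and errors. Suppose that \(n\le p\le e^{\sqrt n}\), the signal-to-noise ratio is bounded, and the coefficients are independent draws from a symmetric distribution. Then the largest number that can be certified is of order \(\min\{p,\ n/\log(1+\sqrt p/n)\}\), which reaches \(n^{4/3}\). For \(s\gg n\) active variables whose effects have a fixed symmetric shape, we find the exact fraction that can be certified, except at a sequence of explicit phase transitions. One constrained minimum criterion attains these limits and is valid in finite samples for every coefficient vector. We also show that order \(k/\log p\) observations are necessary and sufficient to count up to \(k\ge p^{1/2+\eta}\) active variables to within a small fixed fraction of \(k\), when each effect is at least \(\sigma/\sqrt k\) and the signal-to-noise ratio is at most a fixed \(S\ge2\).

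**MSC 2010 subject classifications:** Primary 62J05, 62C20.

**Keywords:** Constrained minimum criterion; Number of active variables; Lower confidence bound; Moment problem.

## 1 Introduction

We work with the linear model
\[
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),\tag{1}
\]
where the \(n\) rows of \(X=[x_1,\dots,x_p]\) are independent \(N(0,\Sigma)\) vectors, independent of \(\varepsilon\). The matrix \(\Sigma\) is known, has unit diagonal, and has eigenvalues in \([1/\Lambda,\Lambda]\) for a fixed \(\Lambda\). Both \(\beta\) and \(\sigma>0\) are unknown. Our interest is in \(\|\beta\|_0\), the number of active variables.

Arbitrarily small effects can never be ruled out, so the natural confidence statement is a lower bound. Fix \(\gamma\in(0,1)\). We call a possibly randomized statistic \(K\in\{0,\dots,p\}\) *valid* if
\[
P_{\beta,\sigma}(K\le\|\beta\|_0)\ge\gamma\quad\text{for all }\beta\text{ and }\sigma,\tag{2}
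\]
where the probability is over \(X\) and \(\varepsilon\).

The constrained minimum criterion (CMC) of Tsao (2019) takes the sparsest vector in a likelihood-ratio confidence region. Tsao observes that this is a sequence of tests for the cardinality of the true model. The construction needs \(n>p\). For larger \(p\), he assumes that the lasso can first find fewer than \(n\) variables that include all the active ones. We study what can be learned about the cardinality when no such subset exists.

The closest theory is that of Carpentier and Verzelen (2019, 2021). They find minimax rates for testing \(\|\beta\|_0\le k\), first for normal means and then for Gaussian regression. Their regression rates concern \(k\) up to order \(n/\log p\), where \(\beta\) itself can be estimated. Without sparsity, the total signal strength can be estimated when \(p\ll n^2\) [Dicker (2014), Verzelen and Gassiat (2018)]. Lopes (2016) and Chen, De and Servedio (2020) learn about sparsity through non-Gaussian features of the design. In genetics, the number of causal variants is estimated from marginal statistics by fitting normal mixtures [Zhang et al. (2018)] or fourth moments [O'Connor et al. (2019)]. To our knowledge, the limits of valid inference on \(\|\beta\|_0\) in model (1) have not been determined when \(\|\beta\|_0>n\).

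We give a CMC that satisfies (2) for all \(n\ge2\) and all \(p\), and we prove three optimality results. All three assume a bounded signal-to-noise ratio. The first two concern \(n\le p\le e^{\sqrt n}\) and coefficients drawn independently from a symmetric distribution.

1. The largest number of variables that a valid bound can certify is of order
\[
K^*(n,p)=\min\Big\{p,\ \frac{n}{\log(1+\sqrt p/n)}\Big\}.\tag{3}
\]
This is of order \(p\) up to \(p=n^{4/3}\) and of order \(n^2/\sqrt p\) from there to \(p=n^2\). It is much larger than \(n\) whenever \(n\ll p\ll n^2\).

2. With \(s\gg n\) active variables and a fixed shape of effects, the fraction that can be certified is constant between the thresholds \(s^{2r-1}\sqrt p\asymp n^{2r}\), \(r=1,2,\dots\). We compute it exactly. For normal effects its successive values are \(0,\ 1/3,\ 7/15,\ 19/35,\dots\).

3. Under a lower bound on the effects, counting up to \(k\ge p^{1/2+\eta}\) active variables to within a small fixed fraction of \(k\) takes order \(k/\log p\) observations. This parallels the estimation of the support size of a distribution [Valiant and Valiant (2011), Wu and Yang (2019)].

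Our criterion minimizes the non-null mass over a confidence region for a distribution function, as in Meinshausen and Rice (2006) and Brennan, Vinayak and Jamieson (2020). Our impossibility proofs use priors with matching moments, an idea of Lepski, Nemirovski and Spokoiny (1999).

The main difficulty is to compare two such priors in a regression with \(p\gg n\). The data do not split into independent coordinates, and neither prior need be close to a tractable reference model. Changing one coefficient at a time loses a factor \(\sqrt p\), which gives the wrong thresholds. Lemma 2.1, an inequality that holds for any fixed design, avoids this loss.

Section 2 defines the criterion, proves two comparison lemmas and then establishes the three results. Section 3 discusses the assumptions.

## 2 The constrained minimum criterion for the number of active variables

Throughout, \(\xi\) is a standard normal variable, \(\phi\) is its density, \(\|\cdot\|\) is the Euclidean norm and TV is total variation distance. The number \(S>0\) is fixed and measures the signal-to-noise ratio. Constants \(c\) and \(C\) may change from line to line and may depend on fixed quantities such as \(\Lambda\), \(S\) and \(\gamma\).

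### 2.1 The criterion

Let \(\mu\) be the smallest eigenvalue of \(\Sigma\). Draw \(z_0\sim N(0,I-\mu\Sigma^{-1})\) independently of the data and put
\[
z=\sqrt\mu\,\Sigma^{-1}X^Ty/\|y\|+z_0 .
\]
When \(\Sigma=I\), this is simply \(X^Ty/\|y\|\). For a measure \(\nu\) on the real line with total mass \(p\), and for \(x>0\), define
\[
N(x)=\#\{j:|z_j|>x\},\qquad m_\nu(x)=\int P(|t+\xi|>x)\,\nu(dt).
\]
We measure the fit of \(\nu\) by
\[
h(\nu)=\big\|\sqrt N-\sqrt{m_\nu}\big\|_*^2,\qquad\text{where }\ \|g\|_*^2=\int_0^\infty\frac{g(x)^2}{(1+x)^2}\,dx .
\]

> **Constrained minimum criterion:** set \(\kappa=3/(1-\gamma)\). Let \(\hat K\) be the infimum of \(\nu(\mathbb R\setminus\{0\})\) subject to \(h(\nu)\le\kappa\), rounded up to an integer. If no \(\nu\) meets the constraint, let \(\hat K=p\).

This is a convex problem in \(\nu\), and it does not involve \(\sigma\). To analyze it, put
\[
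\theta=\sqrt{\mu(n-1)}\,\beta/\sigma_y,\qquad \sigma_y^2=\sigma^2+\beta^T\Sigma\beta .
\]
We write \(m_\theta\) and \(h(\theta)\) when \(\nu=\sum_j\delta_{\theta_j}\).

A *test function* is a function \(\Gamma\ge0\) with \(\Gamma(0)=1\) that has the form \(\Gamma(t)=Ef(t+\xi)\), where \(f\) is even, bounded and continuously differentiable. Its cost, assumed finite, is
\[
J(\Gamma)=\Big\{\int_0^\infty f'(x)^2(1+x)^2\,dx\Big\}^{1/2}.
\]

**Theorem 2.1** *For all \(n\ge2\), \(p\), \(\beta\) and \(\sigma\), we have \(Eh(\theta)\le3\). The event \(\{h(\theta)\le\kappa\}\) has probability at least \(\gamma\) and implies \(\hat K\le\|\beta\|_0\), so \(\hat K\) is valid. Moreover, every test function satisfies*
\[
\hat K\ \ge\ \|\beta\|_0-\sum_{j:\beta_j\ne0}\Gamma(\theta_j)-2\sqrt p\,\big\{\sqrt\kappa+\sqrt{h(\theta)}\big\}J(\Gamma).\tag{4}
\]

**Proof.** Put \(b=\sqrt\mu\,\beta/\sigma_y\) and \(\rho=\|y\|/\sigma_y\). Conditioning each row of \(X\) on its response gives
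\[
z\mid y\ \sim\ N(\rho b,\ I-bb^T).
\]
The variable \(\rho\) has the \(\chi_n\) density \(g\), whose mode is \(\rho_0=\sqrt{n-1}\). We have \((\log g)''\le-1\) on \((0,\infty)\) and \((\log g)''\ge-2\) on \([\rho_0,\infty)\). The second bound gives \(1\ge g(\rho_0)\sqrt\pi/2\), and the first then gives \(g(\rho)\le3\phi(\rho-\rho_0)\).

If \(\rho\) were \(N(\rho_0,1)\), then \(z\) would be exactly \(N(\theta,I)\). Hence the law of \(z\) is at most three times \(N(\theta,I)\). Under \(N(\theta,I)\), the count \(N(x)\) has mean \(m_\theta(x)\) and variance at most \(m_\theta(x)\). Since \((\sqrt N-\sqrt m)^2\le(N-m)^2/m\), the mean of \(h(\theta)\) under that law is at most one. Thus \(Eh(\theta)\le3\), and Markov's inequality gives validity.

If no \(\nu\) is feasible, (4) is trivial. Otherwise, each feasible \(\nu\) satisfies
\[
\|\sqrt{m_\nu}-\sqrt{m_\theta}\|_*\le\sqrt\kappa+\sqrt{h(\theta)}.\tag{5}
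\]
We have \(\int\Gamma\,d\nu=pf(0)+\int_0^\infty f'm_\nu\) and \(|m_\nu-m_\theta|\le2\sqrt p\,|\sqrt{m_\nu}-\sqrt{m_\theta}|\). By the Cauchy–Schwarz inequality,
\[
\nu(\{0\})\le\int\Gamma\,d\nu\le\sum_{j=1}^p\Gamma(\theta_j)+2\sqrt p\,\big\{\sqrt\kappa+\sqrt{h(\theta)}\big\}J(\Gamma).
\]
Subtracting from \(p\) gives (4). ∎

One family of test functions will be used twice. Let \(r\ge1\), let \(q\) be a polynomial of degree at most \(r\) with \(q(0)=1\), and let \(a>0\). Set
\[
\Gamma_{q,a}(t)=q\{u(t)/u(a)\}^2,\qquad u(t)=1-e^{-t^2/(8r)}.
\]
This is a linear combination of the functions \(e^{-\alpha t^2}\) with \(\alpha=l/(8r)\), \(0\le l\le2r\). Its coefficients are \(O\{u(a)^{-2r}\}\). Each \(e^{-\alpha t^2}\) equals \(Ef(t+\xi)\) for \(f(x)=(1-2\alpha)^{-1/2}e^{-\alpha x^2/(1-2\alpha)}\). Therefore
\[
J(\Gamma_{q,a})\le C_{q,r}\max(1,a^{-4r}).\tag{6}
\]

### 2.2 Effect distributions that cannot be told apart

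Let \(Q\) be a mixture of models (1) under which \(\|\beta\|_0>k\) has probability at most \(\delta\). By (2), every valid \(K\) and every law \(P\) of the data satisfy
\[
P(K\le k)\ge\gamma-\delta-\mathrm{TV}(P,Q).\tag{7}
\]
We therefore need to bound the distance between mixtures. The following lemma is the main tool.

**Lemma 2.1** *Let \(X\) be any fixed matrix whose columns are nonzero and have length at most \(\rho\). Let \(R_{ij}\) be the cosine of the angle between \(x_i\) and \(x_j\). Let \(\pi_0,\pi_1\) be symmetric distributions on \([-B,B]\) with equal moments of all orders below an integer \(D\ge4\), and let \(w\) be their second moment. Put \(T=\rho B/\sigma\) and \(v=\rho^2w/\sigma^2\), and assume \(T\le1\). If \(P_i\) is the law of \(y\) when the coefficients are independent draws from \(\pi_i\), then, for an absolute constant \(C\),*
\[
\mathrm{TV}(P_0,P_1)^2\le C\,v^2T^{2D-4}\sum_{i,j}\big(R_{ij}^4+v^2R_{ij}^2\big).\tag{8}
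\]

**Proof.** Take \(\sigma=1\). Put \(\Delta=\pi_1-\pi_0\) and \(\pi_t=\pi_0+t\Delta\) for \(0\le t\le1\), and let \(P_t\) be the corresponding law. Expectations below are under \(\pi_t\). Define
\[
\rho_j=\|x_j\|,\qquad \xi_j=x_j^T\varepsilon/\rho_j,\qquad u_j=\rho_j\beta_j+\xi_j,
\]
\[
f_j(u)=\int\phi(u-\rho_jb)\,\pi_t(db),\qquad d_j(u)=\int\phi(u-\rho_jb)\,\Delta(db),\qquad \psi_j=d_j/f_j .
\]

For an event \(F\) determined by \(y\), the derivative of \(P_t(F)\) is a sum over \(j\). In the \(j\)th term, the law of \(\beta_j\) is replaced by \(\Delta\). Now \(y\) is a function of three independent quantities: \(u_j\), the other coefficients, and the part of \(\varepsilon\) orthogonal to \(x_j\). The replacement only changes the density of \(u_j\) from \(f_j\) to \(d_j\). Hence
\[
\frac{d}{dt}P_t(F)=E\Big\{1_F\sum_j\psi_j(u_j)\Big\}.\tag{9}
\]
Each \(\psi_j\) is a score computed with the other coefficients held fixed, in the spirit of the pseudo-likelihood of Besag (1975). We show that these scores are small and nearly uncorrelated.

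By symmetry and \(T\le1\), we have \(f_j\ge e^{-1/2}\phi\). Also \(|\int(\rho_jb)^l\Delta(db)|\le2vT^{l-2}\) for \(l\ge2\). Expanding \(d_j/\phi\) in Hermite polynomials gives
\[
E\psi_j(u_j)^2\le e^{1/2}\sum_{l\ge D}\frac1{l!}\Big\{\int(\rho_jb)^l\Delta(db)\Big\}^2\le V,\qquad V:=v^2T^{2D-4}.\tag{10}
\]

Let \(g_j(x)=E\psi_j(\rho_j\beta_j+x)\). This function is even, and \(g_j(\xi)\) has mean zero and variance at most \(V\). Its coefficients \(c_{jl}\) in the orthonormal Hermite basis therefore vanish unless \(l\in\{2,4,\dots\}\). For \(i\ne j\), the quantities \(\beta_i,\beta_j,\varepsilon\) are independent, and \(\xi_i,\xi_j\) have correlation \(R_{ij}\). Mehler's formula gives
\[
E\{\psi_i(u_i)\psi_j(u_j)\}=\sum_lc_{il}c_{jl}R_{ij}^l\le|c_{i2}c_{j2}|R_{ij}^2+VR_{ij}^4 .\tag{11}
\]

It remains to bound \(c_{j2}\). Write \(\vartheta=\rho_j\beta_j\), so that \(\xi_j^2-1=(u_j^2-1)+(\vartheta^2-2u_j\vartheta)\). The second moments of \(\pi_0\) and \(\pi_1\) agree, so \(E\{\psi_j(u_j)(u_j^2-1)\}=0\). Thus
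\[
\sqrt2\,c_{j2}=E\big[\psi_j(u_j)\,E(\vartheta^2-2u_j\vartheta\mid u_j)\big].
\]
By symmetry and the inequality \(|\sinh x|\le|x|\cosh x\),
\[
\big|E(\vartheta^2-2u\vartheta\mid u_j=u)\big|
=\frac{\big|E\{(\vartheta^2\cosh u\vartheta-2u\vartheta\sinh u\vartheta)e^{-\vartheta^2/2}\}\big|}{E\{e^{-\vartheta^2/2}\cosh u\vartheta\}}
\le e^{1/2}v(1+2u^2)\cosh u .
\]
Since \(|u_j|\le1+|\xi_j|\), the Cauchy–Schwarz inequality yields \(c_{j2}^2\le Cv^2V\).

Together with (10) and (11), this bounds \(E\{\sum_j\psi_j(u_j)\}^2\) by the right side of (8), uniformly in \(t\). Apply the Cauchy–Schwarz inequality in (9) and integrate over \(t\). ∎

**Corollary 2.1** *In model (1), suppose \(n\le p\le An^2\) for a fixed \(A\). Let \(\pi_0,\pi_1\) be symmetric distributions on \([-B,B]\) with equal moments below order \(D\ge4\) and second moment at most \(S\sigma^2/p\). Assume \(2nB^2\le\sigma^2\). Let \(P_i\) be the law of \((X,y)\) when the coefficients are independent draws from \((1-\alpha)\pi_i+\alpha\pi'\), where \(\alpha\in[0,1)\) and the distribution \(\pi'\) are arbitrary. Then, uniformly as \(n\to\infty\),*
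\[
\mathrm{TV}(P_0,P_1)\le C\,\frac n{\sqrt p}\Big(\frac{2nB^2}{\sigma^2}\Big)^{D/2-1}+o(1).\tag{12}
\]

**Proof.** The event \(\mathcal E\) that \(n/2\le\|x_j\|^2\le2n\) for all \(j\) has probability tending to one. For \(l=2,4\) we have \(E(x_i^Tx_j/n)^l\le C(\Sigma_{ij}^2+n^{-l/2})\). Since \(\sum_{i,j}\Sigma_{ij}^2\le\Lambda p\),
\[
E\Big(1_{\mathcal E}\sum_{i,j} R_{ij}^4\Big)\le C(p+p^2/n^2),\qquad E\Big(1_{\mathcal E}\sum_{i,j} R_{ij}^2\Big)\le C(p+p^2/n).
\]
Condition on a design in \(\mathcal E\) and on the positions and values of the coefficients drawn from \(\pi'\). Subtract their contribution from \(y\), and apply Lemma 2.1 to the remaining columns with \(\rho^2=2n\). As \(v\le2nS/p\), the sum in (8), restricted to \(\mathcal E\), has expectation at most \(Cp\). Averaging gives (12). ∎

When \(p\) is large compared with \(n^2\), small effects can instead be absorbed into the error variance. The next lemma adapts the second moment argument of Ingster, Tsybakov and Verzelen (2010) and Verzelen (2012).

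**Lemma 2.2** *Consider model (1) with \(m\ge2\) variables and \(n\ge2\). Let \(\beta\) be obtained from a fixed vector \(b\) by a uniform random permutation and independent random signs. Suppose \(\max_j|b_j|\le B\) and \(\Lambda\|b\|^2\le\sigma^2/2\). Then the law of \((X,y)\) is within total variation distance*
\[
Cnm^{-1/2}\exp(2\Lambda nB^2/\sigma^2)\tag{13}
\]
*of the model with zero coefficients and error variance \(\sigma_1^2=\sigma^2+\|b\|^2\).*

**Proof.** Add an independent \(N(0,\Lambda I-\Sigma)\) vector to each row of \(X\). The resulting matrix \(\tilde X\) has independent \(N(0,\Lambda)\) entries. Let \(\tilde y=\tilde X\beta+\tilde\varepsilon\), with independent normal errors of variance \(\sigma^2-(\Lambda-1)\|b\|^2\). Each entry of \(\tilde y\) has variance \(\sigma_1^2\).

Compare the law of \((\tilde X,\tilde y)\) with the product of its marginals. If \(\beta'\) is an independent copy of \(\beta\), a Gaussian integral gives
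\[
1+\chi^2=E(1-U)^{-n},\qquad U=\Lambda\beta^T\beta'/\sigma_1^2\in[-\tfrac12,\tfrac12].
\]
On this interval, the second derivative of the even part of \((1-u)^{-n}\) is at most \(2n^2e^{4n|u|}\). That even part is therefore at most \(\cosh(4nu)\). Put \(\alpha=4n\Lambda/\sigma_1^2\). Averaging over the signs gives
\[
1+\chi^2\le E\prod_j\cosh(\alpha|b_j||b_{\Pi(j)}|),
\]
where \(\Pi\) is a uniform permutation.

The coordinates of a uniformly permuted vector are negatively associated [Joag-Dev and Proschan (1983)]. Hence the mean of a product of nonnegative increasing functions of separate coordinates is at most the product of their means. Using \(\cosh x\le1+x^2e^{|x|}/2\) and \(\alpha\|b\|^2\le2n\), we obtain
\[
1+\chi^2\le\exp\{2n^2m^{-1}\exp(4\Lambda nB^2/\sigma^2)\}.
\]
Thus \((\tilde X,\tilde y)\) is within distance (13) of independence. The same holds for \((X,\tilde y)\), because \(X\) can be generated from \(\tilde X\) alone.

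Finally, given \(\beta\), the pair \((X,\tilde y)\) follows model (1) with error variance \(\sigma^2-\beta^T(\Sigma-I)\beta\). We have
\[
E\{\beta^T(\Sigma-I)\beta\}^2\le\frac{2\Lambda m\|b\|^4}{m(m-1)}\le\frac{\sigma^4}m .
\]
Changing the variance of \(n\) normal errors by a relative amount \(\delta\) changes their law by at most \(C\sqrt n|\delta|\) in total variation. Restoring the variance \(\sigma^2\) therefore costs at most \(C\sqrt{n/m}\), which is absorbed in (13). ∎

### 2.3 Optimality of the criterion

We first find the largest number of variables that can be certified.

**Theorem 2.2** *Fix \(\zeta>0\). There are constants \(c,C>0\) such that the following hold for all large \(n\) and all \(p\) with \(n\le p\le e^{\sqrt n}\).*

*(i) Suppose \(\beta\) has \(s\) nonzero entries of equal absolute value, with \(n^{1/3}\le s\le cK^*(n,p)\) and \(\|\beta\|^2\ge S\sigma^2/2\). Then \(P(s/2\le\hat K\le s)\ge\gamma\).*

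*(ii) Suppose the coefficients are independent draws from any symmetric distribution \(\pi\) with \(E\|\beta\|^2\le S\sigma^2\). Then every valid \(K\) satisfies \(P\{K\le CK^*(n,p)\}\ge\gamma-\zeta\).*

In (ii), \(K\) may be designed with knowledge of \(\pi\), and all \(p\) variables may be active. By (i), symmetric three-point distributions attain the order \(K^*\).

**Proof.** (i) We work on the event \(h(\theta)\le\kappa\). The nonzero entries of \(\theta\) have a common absolute value \(a\), with \(a^2\ge c_0n/s\) for a constant \(c_0>0\). Take \(r=1\) and \(q(x)=1-x\), so that \(\Gamma_{q,a}(\pm a)=0\). Then (4) and (6) give
\[
s-\hat K\le C_0\sqrt p\,\max(1,s^2/n^2).\tag{14}
\]
Write \(d=\sqrt p/n\) and \(\ell=n/s\). By assumption, \(\log(1+d)\le c\ell\).

Suppose first that \(s\ge2C_0\sqrt p\). Then \(2C_0d\log(1+d)\le c\), so \(d\le1\) if \(c\) is small. It follows that \(s\le2cn^2/\sqrt p\). For small \(c\), the right side of (14) is then at most \(s/2\).

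Suppose next that \(s<2C_0\sqrt p\). Then
\[
\ell\ge\max\{c^{-1}\log(1+d),\ (2C_0d)^{-1}\},
\]
and this lower bound tends to infinity as \(c\to0\), uniformly in \(d\). Let \(t^2=M+8\log(2+\sqrt p/s)\), where \(M\ge4\) is a constant chosen below. Since
\[
\log(2+\sqrt p/s)=\log(2+d\ell)\le c\ell+\log(2+\ell),
\]
we have \(a\ge3t\) once \(c\) is small enough in terms of \(M\).

Let \(\nu\) have mass at most \(s/2\) away from zero. For \(t\le x\le2t\),
\[
m_\theta(x)\ge pP(|\xi|>x)+3s/4,\qquad m_\nu(x)\le pP(|\xi|>x)+s/2,
\]
and both functions are at most \(pe^{-t^2/2}+s\). Also \(\int_t^{2t}(1+x)^{-2}dx\ge1/(4t)\). Hence
\[
\|\sqrt{m_\theta}-\sqrt{m_\nu}\|_*^2\ge\frac{s^2}{256\,t\,(pe^{-t^2/2}+s)}\ge\frac1{256\,(e^{-M/4}+t/s)} .
\]
Here \(t=O(n^{1/4})\), so \(t/s\to0\). For large \(M\) and \(n\), the last expression exceeds \(4\kappa\). By (5), \(\nu\) is not feasible. Thus \(\hat K\ge s/2\).

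(ii) For a number \(k\) chosen below, put \(B^2=S\sigma^2/k\). Call a coefficient *large* if its absolute value exceeds \(B\). Each coefficient is large with probability at most \(k/p\). When \(k<p\), let \(\pi_0\) be \(\pi\) conditioned on \([-B,B]\). Its second moment \(w\) is at most \(S\sigma^2/p\). We treat two cases, divided by a constant \(A\ge1\) that is fixed in the first.

*Case \(p>An^2\).* Take \(k=4\Lambda Sn/\log(1+d)\), with \(d=\sqrt p/n\). Then \(k\to\infty\) and \(k=o(p)\). With probability tending to one, there are at most \(2k\) large coefficients. Condition on their positions and values.

Divide the other positions into \(L=\lceil8\Lambda S\rceil\) blocks, with sizes between \(p/(4L)\) and \(2p/L\). The sum of squared coefficients in a block has mean at most \(\sigma^2/(4\Lambda)\) and variance at most \(B^2\sigma^2=o(\sigma^4)\). With probability tending to one, all \(L\) sums are therefore at most \(\sigma^2/(2\Lambda)\).

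Condition also on the unordered absolute values within each block. The blocks are then independent, and each is a uniformly signed permutation of a fixed vector. Replace the blocks by zero one at a time, each time adding the block's sum of squares to the error variance. Lemma 2.2 bounds the cost of each step, since the other columns and their contribution to \(y\) can be generated from the columns of the block. The total cost is at most
\[
Cd^{-1}\exp(2\Lambda Sn/k)=Cd^{-1}(1+d)^{1/2}.
\]
As \(d>\sqrt A\), this is below \(\zeta/2\) for a large constant \(A\). The final model has at most \(2k\) active variables, so (7) gives \(P(K\le2k)\ge\gamma-\zeta\).

*Case \(p\le An^2\).* Take \(k=C_1n^2/\sqrt p\), which is at most \(C_1n/\log(1+d)\). If \(k\ge p\), there is nothing to prove. Otherwise, let \(\pi_1\) put mass \(w/(2B^2)\) at each of \(\pm B\) and the remaining mass at zero. Then \(\pi_0\) and \(\pi_1\) have equal moments below order four.

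Replace the component \(\pi_0\) of \(\pi\) by \(\pi_1\). The number of active variables becomes binomial with mean at most \(2k\), so it exceeds \(3k\) with probability tending to zero. For large \(C_1\) we have \(2nB^2\le\sigma^2\). Corollary 2.1 with \(D=4\) then bounds the change in the law of the data by \(C/C_1+o(1)\). For large \(C_1\), (7) gives \(P(K\le3k)\ge\gamma-\zeta\).

Since \(K\le p\), both cases give the claim. ∎

We next determine how much of a given model can be certified. Let \(G\) be a fixed symmetric distribution with variance one and no atom at zero. Suppose that, independently for each \(j\),
\[
\beta_j=\begin{cases}\sigma\sqrt{S/s}\;t_j,\quad t_j\sim G,&\text{with probability }s/p,\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{15}
\]
For \(r=0,1,2,\dots\), define
\[
\tau_r=\frac s{\sqrt p}\Big(\frac ns\Big)^{2r},\qquad
\lambda_r(G)=\inf\Big\{\int q(t^2)^2\,G(dt):\ \deg q\le r,\ q(0)=1\Big\}.
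\]
The number \(\lambda_r(G)\) is the value at zero of the Christoffel function from the classical moment problem [Akhiezer (1965)].

**Theorem 2.3** *Assume (15). Let \(n\to\infty\) with \(s/n\to\infty\) and \(s\le p\le e^{\sqrt n}\). Fix \(r\ge0\) and \(\zeta>0\).*

*(i) If \(\tau_r\to\infty\), then \(P\{\hat K/s\ge1-\lambda_r(G)-\zeta\}\to1\).*

*(ii) If \(\tau_{r+1}\to0\), then every sequence of valid bounds satisfies*
\[
\liminf P\{K/s\le1-\lambda_r(G)+\zeta\}\ge\gamma .
\]

When both conditions hold, the fraction that can be certified is exactly \(1-\lambda_r(G)\). The criterion attains it without knowing \(G\), \(s\), \(S\) or \(r\).

**Proof.** (i) Since \(\lambda_0=1\), we may assume \(r\ge1\). Choose \(q\) of degree at most \(r\), with \(q(0)=1\) and \(\int q(t^2)^2dG<\lambda_r(G)+\zeta/4\). By the law of large numbers, \(\|\beta\|_0/s\to1\) and \(\|\beta\|^2/\sigma^2\to S\) in probability. The nonzero entries of \(\theta\) are \(at_j\), where the random number \(a^2\) lies between two constant multiples of \(n/s\) with probability tending to one.

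The ratio \(u(at)/u(a)\) tends to \(t^2\) as \(a\to0\), and by concavity it is at most \(\max(1,t^2)\). Thus \(\Gamma_{q,a}(at)\le C\{1+q(t^2)^2\}\) for all \(a\). By dominated convergence, there is a fixed \(a_0>0\) with
\[
\int\sup_{0<a\le a_0}\Gamma_{q,a}(at)\,G(dt)<\lambda_r(G)+\zeta/2 .
\]
The law of large numbers now bounds the sum in (4) by \(s\{\lambda_r(G)+\zeta/2+o_p(1)\}\). Since \(h(\theta)=O_p(1)\), (6) shows that the last term in (4) is
\[
O_p\{\sqrt p\,(s/n)^{2r}\}=O_p(s/\tau_r)=o_p(s).
\]
This proves (i).

(ii) Along any subsequence with \(p>n^2\), we have \(K^*=O(n)=o(s)\), and Theorem 2.2(ii) gives the claim. So assume \(p\le n^2\). If \(\lambda_r(G)=0\), the claim follows from (2). Otherwise \(t^2\) has more than \(r\) support points under \(G\). Choose \(\lambda>0\) with \(\lambda_r(G)-\zeta/2<\lambda<\lambda_r(G)\).

Let \(G_M\) be the restriction of \(G\) to \([-M,M]\), without renormalization. For large \(M\), the quadratic form \(\int q(t^2)^2dG_M\) is positive definite on polynomials of degree at most \(r\), and it increases with \(M\). Its minimizers subject to \(q(0)=1\) are therefore bounded as \(M\to\infty\). Taking a limit point and using monotone convergence shows that \(\lambda_r(G_M)\uparrow\lambda_r(G)\). Fix a large \(M\) with \(\lambda_r(G_M)>\lambda\).

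We now use the classical quadrature construction to move mass \(\lambda\) to zero. On polynomials of degree at most \(2r+1\), define
\[
\mathcal L(f)=\int f(t^2)\,G_M(dt)-\lambda f(0).
\]
For \(\deg q\le r\), we have \(\mathcal L(q^2)\ge\{1-\lambda/\lambda_r(G_M)\}\int q(t^2)^2dG_M\). Hence \(\langle f,g\rangle=\mathcal L(fg)\) is an inner product on the polynomials of degree at most \(r\).

On this space, define the symmetric operator \(H\) by \(\langle Hf,g\rangle=\mathcal L(xfg)\). It is positive semidefinite, and \(H^i1=x^i\) for \(i\le r\). It follows that \(\langle H^l1,1\rangle=\mathcal L(x^l)\) for \(0\le l\le2r+1\). So the spectral measure of \(H\) at the vector \(1\) is a finitely supported measure on \([0,\infty)\) that represents \(\mathcal L\).

Split each of its atoms \(x\) equally between \(\pm\sqrt x\), and add mass \(\lambda\) at zero. The result is a symmetric, finitely supported measure \(G'\) with \(G'(\{0\})\ge\lambda\). It has the same mass as \(G_M\) and the same moments below order \(4r+4\).

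Replace the component \(G_M\) of \(G\) by \(G'\) in (15). The number of active variables becomes binomial with mean at most \((1-\lambda)s\). Apply Corollary 2.1 with \(D=4r+4\) and \(B^2=O(\sigma^2/s)\), taking for \(\pi'\) the common component with \(|t_j|>M\). The two laws of the data differ in total variation by at most
\[
C\frac n{\sqrt p}\Big(\frac ns\Big)^{2r+1}+o(1)=C\tau_{r+1}+o(1)\to0 .
\]
The claim follows from (7). ∎

Table 1 illustrates the theorem when a fixed proportion of the variables is active. The transitions then occur at \(p\asymp n^{4r/(4r-1)}\). For normal effects, \(1/\lambda_r=(2r+1)\binom{2r}r4^{-r}\), and for uniform effects \(1/\lambda_r\) is the square of this number. Both formulas follow by summing the squared values at zero of the orthonormal Hermite or Legendre polynomials up to degree \(2r\).

**Table 1:** The limiting fraction of active variables that can be certified under (15) when \(s\asymp p\)

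| Number of variables | Equal absolute effects | Uniform effects | Normal effects |
|---|---|---|---|
| \(n^{4/3}\ll p\le e^{\sqrt n}\) | 0 | 0 | 0 |
| \(n^{8/7}\ll p\ll n^{4/3}\) | 1 | 5/9 | 1/3 |
| \(n^{12/11}\ll p\ll n^{8/7}\) | 1 | 161/225 | 7/15 |
| \(n^{16/15}\ll p\ll n^{12/11}\) | 1 | 969/1225 | 19/35 |

Our last result concerns estimation of \(\|\beta\|_0\) and uses no prior in its statement. Let \(\mathcal B_k\) be the set of pairs \((\beta,\sigma)\) with
\[
\|\beta\|_0\le k,\qquad\|\beta\|^2\le S\sigma^2,\qquad|\beta_j|\ge\sigma/\sqrt k\ \text{ whenever }\beta_j\ne0 .
\]

**Theorem 2.4** *Fix \(S\ge2\), \(\eta\in(0,1/2]\) and \(\zeta>0\). There is a constant \(C\) such that the following hold for all large \(p\) and all \(k\) with \(p^{1/2+\eta}\le k\le p\).*

*(i) If \(n\ge Ck/\log p\), then \(P(\|\beta\|_0-\zeta k\le\hat K\le\|\beta\|_0)\ge\gamma\) throughout \(\mathcal B_k\).*

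*(ii) If \(n\le k/(16\log p)\), then no estimator is within \(k/10\) of \(\|\beta\|_0\) with probability at least \(2/3\) throughout \(\mathcal B_k\).*

**Proof.** (i) We use a damped form of the Fourier kernel of Jin (2008) and Carpentier and Verzelen (2019):
\[
\Gamma(t)=e^{-t^2/4}\Big(\frac{\sin\omega t}{\omega t}\Big)^2,\qquad\omega^2=\frac{\eta\log p}8 .
\]
This is an average of the functions \(e^{-t^2/4}\cos\alpha t\) with \(|\alpha|\le2\omega\). Each of them equals \(Ef(t+\xi)\) for \(f(x)=\sqrt2\,e^{\alpha^2-x^2/2}\cos2\alpha x\). Hence \(J(\Gamma)\le C(1+\omega)p^{\eta/2}\). On the event \(h(\theta)\le\kappa\), the last term in (4) is therefore \(o(k)\).

For an active variable, \(\theta_j^2\ge(n-1)/\{\Lambda(1+\Lambda S)k\}\). If the constant in the sample size is large, then \(\Gamma(\theta_j)\le(\omega\theta_j)^{-2}\le\zeta/2\). Theorem 2.1 gives the claim.

(ii) For integers \(l\), let \(w_l=\{\sin(l/2)/(l/2)\}^4\), with \(w_0=1\). As a function of a real variable, this expression has Fourier transform supported on \([-2,2]\). Poisson summation gives
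\[
\sum_lw_l=\frac{4\pi}3,\qquad\sum_ll^2w_l=4\pi,\qquad\sum_l(-1)^lw_le^{i\omega l}=0\quad(|\omega|\le1).
\]
Let \(G_0\) and \(G_1\) put masses \(3w_l/(2\pi)\) on the even and the odd integers, respectively. Both are distributions with second moment \(3\), and their characteristic functions agree on \([-1,1]\).

Take \(\sigma=1\). Under prior \(i\), let each coefficient independently be \(k^{-1/2}\) times a draw from \(G_i\) with probability \(k/(2p)\), and zero otherwise. Both priors give \(\mathcal B_k\) probability tending to one. The limits in probability of \(\|\beta\|_0/k\) under the two priors differ by \(3/(4\pi)>1/5\). It suffices to show that the two laws of the data have total variation distance tending to zero.

For \(0<a\le1\), let \(d_a\) be the difference between the densities of \(at+\xi\) under \(t\sim G_0\) and \(t\sim G_1\). Its Fourier transform \(\hat d_a\) vanishes for \(|\omega|\le1/a\). Both \(\hat d_a\) and its derivative are bounded by \(C(1+|\omega|)e^{-\omega^2/2}\). By the Cauchy–Schwarz inequality and Plancherel's identity,
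\[
\int|d_a|\le C(\|\hat d_a\|_{L^2}+\|\hat d_a'\|_{L^2})\le Ce^{-1/(4a^2)} .
\]

With probability tending to one, \(\|x_j\|^2/k\le1/(8\log p)\) for all \(j\). Condition on such a design and change the prior one coefficient at a time. Given the other coefficients, only the component of \(y\) along \(x_j\) is affected. The last display, with \(a=\|x_j\|/\sqrt k\), shows that each change costs at most \(Cp^{-2}\) in total variation. The total cost tends to zero. ∎

## 3 Concluding remarks

Randomness of the design is what allows a valid bound to exceed \(n\). For a fixed \(X\), every mean vector \(X\beta\) equals \(Xb\) for some \(b\) with at most \(n\) nonzero entries. A bound that is valid conditionally on \(X\) is therefore at most \(n\) with probability at least \(\gamma\). Under (2), \(\beta\) is fixed before \(X\) is drawn, so this substitution is not available. The bound \(\hat K\) says how many variables are active without identifying them.

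Theorem 2.3 also gives a precise meaning to fourth moment summaries. If \(G\) has a finite fourth moment, then \(1-\lambda_1(G)=1/\int t^4dG\). When \(\tau_1\to\infty\) and \(\tau_2\to0\), the number that can be certified is thus asymptotically \(\|\beta\|^4/\sum_j\beta_j^4\). For uncorrelated variables, this is one third of the effective number of associated variants of O'Connor et al. (2019). In this regime, a larger count must rest on an assumption about the shape of the effects.

Several questions remain open. Theorem 2.3 does not give the fraction inside a transition, where \(\tau_r\) stays bounded away from zero and infinity. The impossibility statements in Theorems 2.2 and 2.3 use symmetry and a bounded signal-to-noise ratio, and we make no such claim without them. Finally, Lemma 2.1 holds for any design, but our proof that \(\hat K\) is valid needs Gaussian rows with known covariance.
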